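# The Price of False Negatives in Dense Retrieval: An $\eta^k$ Law for Top-$k$ Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense retrievers are trained on data in which many relevant passages are labeled as negatives, at rates that depend on the query and the passage. We ask what retrieval quality can be guaranteed when these rates are unknown and only bounded by some $\eta<1$. We propose a non-convex contrastive loss and analyze it for linear retrievers that separate the clean data with margin $\gamma$. After $O(\gamma^{-2}\varepsilon^{-2})$ gradient steps, the top $k$ results miss every relevant passage with probability at most $(1+2/\gamma)\eta^k+\varepsilon$, whatever the corpus size. No learner can improve the base $\eta$. If one relevance threshold serves all queries, the bound becomes $\eta^k+\varepsilon$. This value is exactly optimal for efficient statistical query learners, although unlimited computation drives the miss rate to zero. The same law holds for every monotone top-$k$ cost: the efficient limit is the cost of a list whose entries are independently relevant with probability $1-\eta$. We also obtain a passage sieve that provably removes all false negatives on almost all queries.

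## 1 Introduction

A dense retriever learns from queries paired with annotated passages and treats the rest of the corpus as negative. Annotators cannot inspect a whole corpus, so some of these negatives are relevant. The omissions are systematic, and hard negative mining tends to select them (Qu et al. 2021).

Wang, Zhang and Nguyen (2024) asked for a contrastive loss that is provably robust to such instance-dependent false negatives without estimating their rates. They add a confidence regularizer to the NCE loss. They argue, through the Bayes optimal predictor, that noisy training then agrees with clean training when the rates are below $1/2$. An actual retriever has limited capacity and is trained for a limited time. We show that the agreement can fail for a retriever with one parameter. This leaves the underlying question open: *what recall can efficient training guarantee under instance-dependent false negatives?*

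We answer it for linear retrievers, which include trained bilinear heads on frozen encoders. The table gives the worst-case probability that the top $k$ results contain no relevant passage, up to an arbitrarily small additive error.

| Clean data are separable by | Polynomial time | Unlimited computation |
|---|---|---|
| a threshold for each example | at most $(1+2/\gamma)\eta^k$ (Theorem 1) | at least $\frac{1-\eta}{k+1}\eta^k$ (Theorem 3) |
| one common threshold | at most $\eta^k$ (Theorem 2), and at least $\eta^k$ for statistical query learners (Theorem 4) | $0$ (Proposition 3) |

For the miss rate, the loss is simple. It contrasts the best-scoring annotated passage with the negatives above it, using weights that decay geometrically from rank $k$ toward the top of the list. For a general metric, the weights come from a martingale. They are chosen so that the updates against a false negative are paid for, in expectation, by the updates in its favor when it is annotated. All proofs are in the Appendix.

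## 2 Related Works

### 2.1 Dense Retrieval

RocketQA (Qu et al. 2021) filters negatives with a cross-encoder, and SimANS (Zhou et al. 2022) prefers negatives that score near the positive. The idea of distrusting the hardest negatives comes from this empirical work. Debiased contrastive learning (Chuang et al. 2020) uses a known class prior, and unbiased learning to rank (Joachims et al. 2017) uses known or estimated propensities. We use only an upper bound on the noise.

Our loss for the miss rate is an ordered weighted pairwise loss in the sense of Usunier et al. (2009). They emphasize the largest violations, which gives convexity, whereas our weights grow toward rank $k$. Chaudhuri and Tewari (2015) analyze ranking perceptrons against the observed relevance labels. Joshi et al. (2025) learn from one correct answer among many by maintaining weights on a finite class, which is not efficient for linear retrievers. Wikum et al. (2026) prove statistical query hardness for nonlinear query encoders with complete labels. Our hard instances are linear, and the missing labels cause their hardness.

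### 2.2 Label-Noise Robust Machine Learning

The regularizer of Wang et al. (2024) descends from peer loss (Liu and Guo 2020) and CORES$^2$ (Cheng et al. 2021). Its failure in Section 4.1 is in the spirit of Long and Servedio (2010).

Bounded instance-dependent noise is also called Massart noise. Under it, halfspaces can be learned efficiently to classification error $\eta+\varepsilon$ (Diakonikolas, Gouleakis and Tzamos 2019; Chen et al. 2020; Chandrasekaran et al. 2024). Applied to query–passage pairs, that guarantee says nothing about recall, since on a large corpus it is met by calling every passage irrelevant. Diakonikolas et al. (2024) study bandits whose expected rewards are ordered by a linear score. We assume no such order among relevant passages.

Two of our proofs build on this literature. Theorem 2 uses the inverse-margin reweighting of Diakonikolas et al. (2024) and Chandrasekaran et al. (2024). Theorem 4 follows the plan of Diakonikolas and Kane (2022) and Nasser and Tiegel (2022): hide an oscillating polynomial threshold, put the noise in its tails, and lift it to a halfspace. Nasser and Tiegel obtain the sharp classification error $\eta$ with no margin guarantee. We give a discrete construction that keeps both the sharp constant and an inverse polynomial margin.

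At $k=1$, these two theorems are close relatives of the classification results. To our knowledge, the exponential law in $k$, its form for general metrics, and the guarantee without a common threshold are new.

## 3 Preliminaries

### 3.1 Problem Formalization

Let $C$ be a finite corpus with $|C|>k$. An example is a random triple $(q,R,A)$, where $q$ is a query, $R\subseteq C$ is its set of relevant passages, and $A\subseteq R$ is the nonempty set of annotated passages. We allow $R$ to be random given $q$, as when users with different needs type the same query. The learner sees independent copies of $(q,A)$. Fix $\eta\in(0,1)$ and put $\beta=1-\eta$.

**Assumption 1 (bounded false negatives).** For every $p\in R$,
$$\mathbb P\big(p\in A\mid q,R,A\setminus\{p\}\big)\ge\beta .$$

This holds when each relevant passage is missed independently with an arbitrary probability $\eta(q,p)\le\eta$, and examples with no annotation are discarded.

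### 3.2 Dual-Encoders for Dense Retrieval

A retriever has scores $s_w(q,p)=\langle w,\phi(q,p)\rangle$, where $\phi(q,p)\in\mathbb R^d$ is known and $\|\phi\|\le1$. Taking $\phi=E_{qry}(q)\otimes E_{psg}(p)$ gives the dual-encoder score $E_{qry}(q)^\top WE_{psg}(p)$.

**Assumption 2 (separable clean data).** There is a unit vector $w^*$ whose score $s^*$ satisfies $s^*(q,p)-s^*(q,p')\ge\gamma$ for all $p\in R$ and $p'\notin R$.

We call the instance **calibrated** if, more strongly, $s^*\ge\gamma$ on $R$ and $s^*\le-\gamma$ off $R$. Define
$$\Delta=\mathbb E\Big[\max_{p\in R}s^*(q,p)-\min_{p\in R}s^*(q,p)\Big]\le2,\qquad \kappa=1+\Delta/\gamma .$$

### 3.3 Evaluation Metrics

Given $w$ and $q$, list the corpus as $p_1,p_2,\dots$ by decreasing score, breaking ties in a fixed order. Write $s_j$ and $\phi_j$ for the score and feature vector of $p_j$, and put
$$L_j=\{p_1,\dots,p_j\},\qquad z_j=\mathbf 1\{p_j\in R\},\qquad y_j=\mathbf 1\{p_j\in A\}.$$

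A **cost** is a coordinatewise nonincreasing function $f:\{0,1\}^k\to[0,1]$. Its risk and benchmark are
$$\mathrm{Risk}_f(w)=\mathbb E\big[f(z_1,\dots,z_k)\,\mathbf 1\{R\not\subseteq L_k\}\big],\qquad \mu_f=\mathbb E f(Y_1,\dots,Y_k),$$
where the $Y_j$ are independent Bernoulli$(\beta)$ variables. The risk uses *true* relevance, and it does not charge a list that already contains every relevant passage. The definition applies to any rule that returns $k$ distinct passages in order.

The main example is the **miss cost** $f(z)=\mathbf 1\{z=0\}$. Its risk is $\mathrm{Miss}_k=\mathbb P(R\cap L_k=\emptyset)$, which is one minus the top-$k$ accuracy used in open-domain QA. Its benchmark is $\eta^k$.

## 4 Risk-Weighted Gap Loss

Read the ranked list from the top. After $j$ labels, forecast the final cost by treating the remaining labels as independent coins:
$$f_j=\mathbb E_Y f(y_1,\dots,y_j,Y_{j+1},\dots,Y_k),\qquad V_j=f_j\,\mathbf 1\{A\not\subseteq L_j\}.$$
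In particular $f_0=V_0=\mu_f$. Let $p^+$ be the highest-ranked annotated passage outside $L_k$. It exists whenever $V_k\ne0$, and terms involving it are zero when it does not exist. Our loss weights each score gap by the forecast at that position:
$$\ell_f(w)=\sum_{j=1}^{k-1}V_j\,(s_j-s_{j+1})+V_k\,\big(s_k-s_w(q,p^+)\big)\ \ge 0. \tag{1}$$
With the ranking held fixed, its negative gradient is
$$g=\sum_{j=1}^k(V_{j-1}-V_j)\,\phi_j-V_0\,\phi_1+V_k\,\phi(q,p^+). \tag{2}$$

For the miss cost, $V_j=\eta^{k-j}\mathbf 1\{A\cap L_j=\emptyset\}$, and summation by parts gives
$$\ell_f(w)=\sum_{j=1}^k\pi_j\Big[s_j-\max_{p\in A}s_w(q,p)\Big]_+,\qquad \pi_1=\eta^{k-1},\quad \pi_j=\beta\eta^{k-j}\ \ (j\ge2). \tag{3}$$
The weights $\pi_j$ sum to one, so they define a negative sampling distribution over ranks.

> **Algorithm 1: Training**
>
> **Input:** cost $f$, noise bound $\eta$, number of steps $T$, bound $B$ on $\|g\|$.
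>
> 1. Set $w_1=0$.
> 2. For $t=1,\dots,T$, draw $(q,A)$, compute $g_t$ at $w_t$, and set $w_{t+1}=w_t+g_t/(B\sqrt T)$.
> 3. Return $\hat w$, chosen uniformly from $w_1,\dots,w_T$.

A step needs one exact search for the top passages, the scores of the annotated passages, and the numbers $f_j$. For the specific costs used below, the $f_j$ are powers of $\eta$ or binomial tails.

### 4.1 Analysis on a One-Dimensional Example

We first explain why a new loss is needed. For an annotated passage $p_0$, let $G=\{p_0\}\cup(C\setminus A)$. The regularized NCE loss of Wang et al. (2024), with weight $\lambda\in[0,1]$, equals
$$\ell_{RCL}=-s_w(q,p_0)+\frac{\lambda}{|G|}\sum_{p\in G}s_w(q,p)+(1-\lambda)\ln\sum_{p\in G}e^{s_w(q,p)}. \tag{4}$$
Plain NCE is the case $\lambda=0$.

**Proposition 1.** For all $\eta,\rho\in(0,1)$ and $k\ge1$, there is a calibrated instance with $d=1$, satisfying Assumption 1, such that the following holds for every $\lambda\in[0,1]$. Every minimizer of $\mathbb E\,\ell_{RCL}$ over $w\in[-1,1]$ has $\mathrm{Miss}_k=0$ when trained on clean labels, and $\mathrm{Miss}_k=1-\rho$ when trained on noisy labels.

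Thus an arbitrarily small noise rate can destroy almost all recall, however the regularizer is tuned.

### 4.2 Theoretical Analysis

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 with the miss cost and $B=2$ satisfies
$$\mathbb E\,\mathrm{Miss}_k(\hat w)\le\kappa\,\eta^k+\frac{2}{\gamma\sqrt T}.$$
For any cost $f$, with $B=k+1$, it satisfies
$$\mathbb E\,\mathrm{Risk}_f(\hat w)\le\frac1\beta\Big(\kappa\,\mu_f+\frac{k+1}{\gamma\sqrt T}\Big).$$

The bounds do not involve the corpus size, the dimension or the number of relevant passages. They hold even when most relevant passages are unlabeled. The first bound also holds for the observable quantity $\mathbb P(A\cap L_k=\emptyset)$, which is at least $\mathrm{Miss}_k$. Hence $\eta$ can be tuned on noisy validation data.

On calibrated instances, the factors $\kappa$ and $1/\beta$ in front of $\mu_f$ can be removed. Replace (2) by
$$g=\begin{cases}\displaystyle\frac\gamma2\sum_{j=1}^k(f_{j-1}-f_j)\frac{\phi_j}{s_j}&\text{if }s_{k+1}\ge\gamma/2,\\[3mm] \beta^{-1}\,\mathbf 1\{A\not\subseteq L_k\}\,\phi(q,p^+)&\text{otherwise.}\end{cases} \tag{5}$$

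**Theorem 2.** On a calibrated instance satisfying Assumption 1, Algorithm 1 with update (5) and $B=\max(k,1/\beta)$ satisfies, for any cost $f$,
$$\mathbb E\,\mathrm{Risk}_f(\hat w)\le\mu_f+\frac{2B}{\gamma\sqrt T}.$$

**Remark (one annotation per query).** For the miss cost, Theorems 1 and 2 need only the weaker condition
$$\mathbb P\big(A\cap(U\cup\{p\})=\emptyset\mid q,R\big)\le\eta\,\mathbb P(A\cap U=\emptyset\mid q,R)\quad\text{for } U\subseteq C,\ p\in R\setminus U. \tag{6}$$
This covers datasets with exactly one annotated passage per query, provided each relevant passage is the chosen one with probability at least $\beta$.

A *statistical query* (SQ) learner with tolerance $\tau$ submits functions $\psi(q,A)\in[-1,1]$ and receives their means up to error $\tau$ (Kearns 1998). Theorem 2 can be realized in this model, and for several costs at once.

**Proposition 2.** Under the assumptions of Theorem 2, let $\mathcal F$ be a finite family of costs with list lengths at most $k$, and let $\varepsilon\in(0,1)$. An SQ learner finds a single $w$ with $\mathrm{Risk}_f(w)\le\mu_f+\varepsilon$ for all $f\in\mathcal F$. It makes $O((d+|\mathcal F|)B^2\gamma^{-2}\varepsilon^{-2})$ queries of tolerance $\gamma\varepsilon/(16B\sqrt d)$.

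For example, one retriever has $\mathrm{Miss}_j\le\eta^j+\varepsilon$ for all $j\le k$. Since $1-\mathrm{MRR}@k=\sum_{j<k}\frac{\mathrm{Miss}_j}{j(j+1)}+\frac{\mathrm{Miss}_k}{k}$, its mean reciprocal rank is at least $\sum_{j\le k}\beta\eta^{j-1}/j-\varepsilon$.

## 5 Passage Sieve Method

Wang et al. (2024) also seek a preprocessing step that gives clean negatives to any downstream model. Theorem 1 provides one. Suppose each query has at most $r$ relevant passages.

> **Algorithm 2: Passage sieve**
>
> 1. Run Algorithm 1 with update (2) and the cost $f(z)=\mathbf 1\{\sum_jz_j<r\}$ on one part of the data.
> 2. For each remaining example $(q,A)$, keep $C\setminus(A\cup L_k)$ as its pool of negatives.

**Corollary 1.** Suppose Assumptions 1 and 2 hold and $|R|\le r$ almost surely. Let
$$k\ge\frac1\beta\max\Big(2r,\ 8\ln\frac{2\kappa}{\beta\varepsilon}\Big),\qquad T\ge\Big(\frac{2(k+1)}{\beta\gamma\varepsilon}\Big)^2 .$$
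With probability at least $1-\varepsilon$ over training and a fresh example, $L_k$ contains every relevant passage, so the pool contains no false negative. The sieve discards at most $k$ true negatives.

The guarantee covers the relevant passages that were never annotated, and it needs no calibration.

## 6 Lower Bounds

### 6.1 The Exponential Rate Is Optimal

**Theorem 3.** For all $\eta$ and $k$, and every learner with any amount of data and time, there is an instance satisfying Assumptions 1 and 2 with $\gamma=1$ and $\kappa\le2$ on which
$$\mathbb E\,\mathrm{Miss}_k\ge\frac{1-\eta}{k+1}\,\eta^k .$$

Together with Theorem 1, this shows that the minimax miss rate is $\eta^{(1+o(1))k}$ for each fixed $\gamma\le1$.

### 6.2 The Exact Limit of Efficient Training

Calibration removes the statistical obstruction.

**Proposition 3.** On calibrated instances satisfying Assumption 1, a computationally unbounded learner achieves $\mathrm{Miss}_1\le\varepsilon$ with probability $0.99$ from $O(d\log|C|/(\beta\varepsilon)^2)$ examples.

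A computational obstruction remains, at exactly the value attained in Theorem 2.

**Theorem 4.** Fix $\eta,\varepsilon\in(0,1)$, $k$ and a cost $f$. There is $c>0$ such that the following holds for all large $d$, with
$$Q=\exp\big(c\,(\ln d/\ln\ln d)^2\big).$$
Consider any SQ learner that makes at most $Q$ queries of tolerance at least $1/Q$ and outputs an arbitrary retrieval rule. There are a calibrated dual-encoder instance, with dimension at most $d$ and margin at least $1/d$, and valid oracle answers, for which
$$\mathrm{Risk}_f\ge\mu_f-\varepsilon$$
with probability at least $0.9$. In this instance, passages are missed independently at rates at most $\eta$, conditioned on $A\neq\emptyset$. Moreover, $\mathbb P(A\ne R)\le\varepsilon$.

Proposition 2 and Theorem 4 identify $\mu_f$ as the exact worst-case risk of polynomial SQ learning. The lower bound applies to any loss, regularizer, sieve or architecture that accesses the data through such queries. It holds even though almost every query is annotated perfectly.

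## 7 Conclusion

For linear retrievers, instance-dependent false negatives of rate at most $\eta$ cost a miss rate that decays as $\eta^k$. A rank-weighted contrastive loss attains this decay by plain gradient steps and yields a provable passage sieve. Under calibration, efficient training matches a list of independent Bernoulli$(1-\eta)$ entries on every monotone cost, and efficient SQ training cannot do better.

# Appendix

## A Limitations and Future Work

1. The upper bounds concern scores that are linear in the trained parameters and separate the clean data. They do not cover end-to-end training of deep encoders, and we report no experiments.
2. Without calibration, we determine the exponential rate but not the prefactor. We do not know whether efficient learners must pay the factor $\kappa$. It amounts to $\ln\kappa/\ln(1/\eta)$ extra list positions.
3. Theorem 4 is unconditional, but it applies only to SQ learners.

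## B Important Proofs

### B.1 Two Lemmas

**Lemma 1.** Fix $w$ and condition on $(q,R)$. For $1\le j\le k$, both $\mathbb E[f_{j-1}-f_j]$ and $\mathbb E[V_{j-1}-V_j]$ are nonnegative if $p_j\in R$, and nonpositive if $p_j\notin R$.

*Proof.* The conditioning fixes the ranking. Let $v_0\ge v_1$ be the values of $f_j$ at $y_j=0$ and $y_j=1$. They are determined by $A\setminus\{p_j\}$, and $f_{j-1}=\eta v_0+\beta v_1$. The indicator $G_j=\mathbf 1\{A\not\subseteq L_j\}$ is also determined by $A\setminus\{p_j\}$, and $G_j\le G_{j-1}$.

If $p_j\notin R$, then $y_j=0$. Hence $f_j=v_0\ge f_{j-1}$ and $G_j=G_{j-1}$, so $V_j\ge V_{j-1}$.

If $p_j\in R$, Assumption 1 gives $\mathbb E[f_j\mid A\setminus\{p_j\}]\le f_{j-1}$. Hence $\mathbb Ef_j\le\mathbb Ef_{j-1}$ and $\mathbb EV_j\le\mathbb E[f_{j-1}G_j]\le\mathbb EV_{j-1}$. ∎

The only other use of Assumption 1 in Theorems 1 and 2 is the bound
$$\mathbb P(A\not\subseteq L_k\mid q,R)\ge\beta\,\mathbf 1\{R\not\subseteq L_k\}, \tag{7}$$
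which follows by considering one passage of $R\setminus L_k$.

For the miss cost, $f_j=V_j=\eta^{k-j}\mathbf 1\{A\cap L_j=\emptyset\}$. Lemma 1 then follows from (6) with $U=L_{j-1}$, and (7) follows from (6) with $U=\emptyset$. This justifies the Remark.

**Lemma 2.** If $\|g_t\|\le B$ for all $t$, then $\frac1T\sum_t\langle g_t,w^*-w_t\rangle\le B/\sqrt T$.

*Proof.* This is the standard online gradient bound. With $\alpha=1/(B\sqrt T)$,
$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\alpha\langle g_t,w^*-w_t\rangle+\alpha^2B^2 .$$
Sum over $t$ and use $\|w_1-w^*\|=1$. ∎

### B.2 Proof for Theorem 1 and Corollary 1

Fix $w$ and condition on $(q,R)$. Put $u(p)=s^*(q,p)-\min_{p'\in R}s^*(q,p')$. Then $u\ge0$ on $R$ and $u\le-\gamma$ off $R$. The coefficients in (2) sum to zero, so
$$\langle g,w^*\rangle=\sum_{j=1}^k(V_{j-1}-V_j)\,u(p_j)-\mu_f\,u(p_1)+V_k\,u(p^+).$$

Let $c_j=\mathbb E[V_{j-1}-V_j\mid q,R]$. We claim that $c_ju(p_j)\ge-\gamma c_j$ for every $j$.

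- If $p_j\in R$, then $c_j\ge0$ by Lemma 1. The left side is nonnegative and the right side is nonpositive.
- If $p_j\notin R$, then $c_j\le0$ and $u(p_j)\le-\gamma$, which gives the claim.

Next, $V_ku(p^+)\ge0$ because $p^+\in A\subseteq R$, and $u(p_1)\le\max_Ru$. The $c_j$ sum to $\mu_f-\mathbb E[V_k\mid q,R]$. Averaging over $(q,R)$ gives
$$\mathbb E\langle g,w^*\rangle\ge\gamma(\mathbb EV_k-\mu_f)-\mu_f\Delta=\gamma(\mathbb EV_k-\kappa\mu_f).$$
Since $\langle g,w\rangle=-\ell_f(w)\le0$, the same lower bound holds for $\mathbb E\langle g,w^*-w\rangle$.

After the two $\phi_1$ terms are merged, (2) has $k+1$ coefficients, each in $[-1,1]$. Thus $\|g\|\le k+1$. For the miss cost, (3) gives $\|g\|\le2$. The example at step $t$ is independent of $w_t$, so Lemma 2 shows that, at $\hat w$,
$$\mathbb EV_k\le\kappa\mu_f+\frac B{\gamma\sqrt T}.$$

For the miss cost, $V_k=\mathbf 1\{A\cap L_k=\emptyset\}\ge\mathbf 1\{R\cap L_k=\emptyset\}$, which proves the first bound. In general, $y\le z$ implies $f(y)\ge f(z)$. By (7),
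$$\mathbb E[V_k\mid q,R]\ge\beta f(z)\mathbf 1\{R\not\subseteq L_k\},$$
which proves the second bound. ∎

For Corollary 1, note that $R\not\subseteq L_k$ implies $\sum_jz_j<r$. Therefore $\mathrm{Risk}_f=\mathbb P(R\not\subseteq L_k)$. Since $k\beta\ge2r$, the Chernoff bound gives
$$\mu_f=\mathbb P(\mathrm{Bin}(k,\beta)<r)\le e^{-k\beta/8}\le\frac{\beta\varepsilon}{2\kappa}.$$
Each of the two terms in the second bound of Theorem 1 is now at most $\varepsilon/2$. ∎

### B.3 Proof for Theorem 2 and Proposition 2

Which case of (5) applies depends only on $(q,w)$. Define the observable quantity $H_f=f(y)$ in the first case, and $H_f=\beta^{-1}\mathbf 1\{A\not\subseteq L_k\}$ in the second. By monotonicity and (7), $\mathrm{Risk}_f(w)\le\mathbb EH_f$. We show that
$$\mathbb E\langle g,w^*-w\rangle\ge\frac\gamma2\,(\mathbb EH_f-\mu_f). \tag{8}$$

In the first case, $s_j\ge\gamma/2$ for all $j\le k$, so $\|g\|\le k$. Lemma 1 and calibration give $\mathbb E[f_{j-1}-f_j\mid q,R]\,s^*(q,p_j)\ge0$ for each $j$. Hence $\mathbb E[\langle g,w^*\rangle\mid q,R]\ge0$. By telescoping, $-\langle g,w\rangle=\frac\gamma2(f(y)-\mu_f)$.

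In the second case, $\|g\|\le1/\beta$. If $p^+$ exists, then $s^*(q,p^+)\ge\gamma$ and $s_w(q,p^+)\le s_{k+1}<\gamma/2$. Hence $\langle g,w^*-w\rangle\ge\frac\gamma2H_f\ge\frac\gamma2(H_f-\mu_f)$.

This proves (8), and Theorem 2 follows from Lemma 2. ∎

For Proposition 2, start at $w=0$ and repeat the following round. Estimate each $\mathbb EH_f$ within $\varepsilon/4$. If every estimate is at most $\mu_f+3\varepsilon/4$, stop, since $w$ has the required property.

Otherwise pick an $f$ that fails this test, so that $\mathbb EH_f\ge\mu_f+\varepsilon/2$. Use $d$ queries to find $\hat g$ with $\|\hat g-\mathbb Eg\|\le\gamma\varepsilon/16$. Then $\|\hat g\|\le2B$. As long as $\|w-w^*\|\le1$, (8) gives $\langle\hat g,w^*-w\rangle\ge\gamma\varepsilon/8$. The step
$$w\leftarrow w+\frac{\gamma\varepsilon}{32B^2}\,\hat g$$
therefore lowers $\|w-w^*\|^2$ by at least $\gamma^2\varepsilon^2/(256B^2)$. The distance stays at most one, and there are at most $256B^2/(\gamma\varepsilon)^2$ updates. ∎

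### B.4 Proof for Proposition 1

Let $C=\{0,\dots,k\}$, $\gamma=\rho\eta/8$ and $w^*=1$. There are two queries.

- The first has probability $1-\rho$. Passage $0$ has feature $\gamma$, the others have feature $-\gamma$, and $A=R=\{0\}$.
- The second has probability $\rho$. Passage $0$ has feature $1$, the others have feature $\gamma$, and $R=C$. Passage $0$ is missed with probability $\eta$, and the others are always annotated.

The loss (4) is convex in $w$. Its derivative at $0$ is $|G|^{-1}\sum_{p\in G}\phi(q,p)-\phi(q,p_0)$, for every $\lambda$. On the first query this equals $-2\gamma k/(k+1)$. On the second it equals $(1-\gamma)/2$ if passage $0$ is missed, and $0$ otherwise.

With clean labels the expected derivative is negative. Every minimizer is therefore positive and retrieves perfectly. With noisy labels the expected derivative is at least $\rho\eta(1-\gamma)/2-2\gamma>0$. Every minimizer is therefore negative, and it ranks the only relevant passage of the first query last. ∎

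### B.5 Proof for Theorem 3

Use one query and $k+1$ passages, with the standard basis vectors $e_p$ as features. Let $A$ contain each passage independently with probability $\beta$, conditioned on $A\ne\emptyset$. In instance $i$, put $w^*=e_i$, and let $R=\{i\}$ if $A=\{i\}$ and $R=C$ otherwise. Assumption 2 holds with $\gamma=1$ and $\Delta\le1$.

Given $R=\{i\}$, Assumption 1 is immediate. Given $R=C$, the law of $A$ is the product law conditioned on the upward closed event $A\setminus\{i\}\ne\emptyset$. Each conditional probability in Assumption 1 is then $\beta$ or $1$.

The observed data have the same law in all $k+1$ instances. A list of length $k$ omits one passage, so some $i$ is omitted with probability at least $1/(k+1)$. In instance $i$, such a list misses whenever the test example has $A=\{i\}$. That event has probability at least $\beta\eta^k$. ∎

### B.6 Proof for Proposition 3

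Let $R_w(q)=\{p:s_w(q,p)>0\}$, so that $R_{w^*}(q)=R$. Let $\mathrm{top}_w(q)$ be the first passage under $w$. Consider the events
$$\{A\not\subseteq R_{w'}(q)\}\qquad\text{and}\qquad E_{w,w'}=\{\mathrm{top}_w(q)\notin R_{w'}(q)\}.$$
On each example, they are determined by the signs of $O(|C|^2)$ linear forms in $(w,w')\in\mathbb R^{2d}$. On $n$ examples they therefore have at most $(O(n|C|^2))^{2d}$ patterns, so their VC dimension is $O(d\log|C|)$. With the stated sample size and probability $0.99$, all their frequencies are within $\alpha=\beta\varepsilon/3$ of their probabilities.

Call $w'$ *consistent* if $A\subseteq R_{w'}(q)$ on every training example. A consistent $w'$ has $\mathbb P(A\not\subseteq R_{w'}(q))\le\alpha$. The passage $\mathrm{top}_{w^*}(q)$ is relevant, so it is annotated with conditional probability at least $\beta$. Hence $\mathbb P(E_{w^*,w'})\le\alpha/\beta$.

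Choose $\hat w$ to minimize the largest frequency of $E_{w,w'}$ over consistent $w'$. Comparison with $w=w^*$ shows that this minimum is at most $\alpha/\beta+\alpha$. Since $w^*$ is itself consistent,
$$\mathrm{Miss}_1(\hat w)=\mathbb P(E_{\hat w,w^*})\le\alpha/\beta+2\alpha\le\varepsilon. \qquad ∎$$

### B.7 Proof for Theorem 4

The following weights make a label equal to $t \bmod M$ inside an interval and nearly uniform outside it. Once $t$ is blurred by a binomial variable, they carry exponentially little information.

**Lemma 3.** Let $M\ge2$, $\delta\in(0,1)$ and $\omega_0=\delta/M^2$. Let $I$ be an integer interval whose size is a multiple of $M$. For each $a\in\{0,\dots,M-1\}$ there is $F_a:\mathbb Z\to[0,M+1]$ such that:

1. for $t\in I$, $F_a(t)>0$ if and only if $t\equiv a\pmod M$;
2. for $t\notin I$, $|F_a(t)-1|\le\delta$;
3. for all integers $t_0$ and $n\ge0$,
$$\big|\mathbb EF_a(t_0+\mathrm{Bin}(n,\tfrac12))-1\big|\le(2|I|+1)\,e^{-\omega_0^2n/8}.$$

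*Proof.* Put
$$\chi(t)=M\,\mathbf 1\{t\equiv a\}=\sum_{j=0}^{M-1}e^{2\pi ij(t-a)/M},\qquad h=(\chi-1)\mathbf 1_I,\qquad \hat h(\omega)=\sum_th(t)e^{-i\omega t}.$$
Split $I$ into blocks of length $M$, and let $t_a$ be the point of the first block congruent to $a$. The first block contributes $\sum_t(e^{-i\omega t_a}-e^{-i\omega t})$ to $\hat h(\omega)$, which has modulus at most $M^2|\omega|/2$. Summing over blocks multiplies this by a geometric sum. For $0<|\omega|\le\omega_0$, that sum has modulus at most $1/|\sin(M\omega/2)|\le\pi/(M|\omega|)$. So $|\hat h|\le\pi M/2$ on $[-\omega_0,\omega_0]$.

Define the real functions
$$v(t)=\frac1{2\pi}\int_{-\omega_0}^{\omega_0}\hat h(\omega)e^{i\omega t}\,d\omega,\qquad F_a=1+h-\chi v .$$
Then $|v|\le M\omega_0/2$ and $|\chi v|\le\delta/2$. On $I$ we have $F_a=\chi(1-v)$, and off $I$ we have $F_a=1-\chi v$. This proves the range and properties 1 and 2.

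For property 3, write $F_a-1=(h-v)-(\chi-1)v$. Both terms are integrals of $e^{i\omega t}$ against complex measures.

- By Fourier inversion, the measure for $h-v$ lives on $\omega_0\le|\omega|\le\pi$. Its total variation is at most $\|h\|_1\le2|I|$.
- The measure for $(\chi-1)v$ lives on the frequencies $2\pi j/M+\omega$ with $1\le j<M$ and $|\omega|\le\omega_0$. Its total variation is at most $M^2\omega_0/2\le1$.

All these frequencies are at distance at least $\omega_0$ from $2\pi\mathbb Z$. For any such frequency $\omega$,
$$|\mathbb Ee^{i\omega\,\mathrm{Bin}(n,1/2)}|=|\cos(\omega/2)|^n\le e^{-\omega_0^2n/8}.$$
Integrating gives property 3. ∎

**Constants.** Make the following choices, in order.

- Choose integers $b<M$ such that $\beta'=b/M$ satisfies $\beta<\beta'\le\beta+\varepsilon/(10k)$.
- Choose $\delta\in(0,1)$ with $\beta'(1-\delta)/(1+\delta)\ge\beta$.
- Choose $N>k$ with $(1-\beta')^{N-k}\le\varepsilon/10$.
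- Choose $\sigma>0$ with $16Ne^{-2\sigma^2}\le\varepsilon/10$.

Let $m$ be large. Implicit constants below may depend on these choices but not on $m$. Take an interval $I$, of size $O(\sqrt m)$ and divisible by $M$, that contains all integers within $\sigma\sqrt m$ of $m/2$. Put $\xi=(2|I|+1)e^{-\omega_0^2m/16}$.

**Hidden sets.** Split $4m$ coordinates into $m$ groups of four, and consider sets $S$ with one coordinate from each group. By Hoeffding's inequality, at most an $e^{-m/8}$ fraction of these sets meet a given one in more than $m/2$ coordinates. Greedy selection gives a family $\mathcal S$ with $|\mathcal S|\ge e^{m/8}$ and pairwise intersections of size at most $m/2$. For $x\in\{\pm1\}^{4m}$, let $t_S(x)=|\{i\in S:x_i=1\}|$.

**Instances.** The corpus is $\{1,\dots,N\}$. Let $\mathcal U$ be the uniform law on $(x_p,a_p)_{p\le N}$, where $x_p\in\{\pm1\}^{4m}$ and $a_p\in\{0,\dots,M-1\}$. Define
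$$q=(x_1,\dots,x_N),\quad A=\{p:a_p<b\},\quad \mathcal E=\{A\ne\emptyset\},\quad \Lambda_S=\prod_{p}F_{a_p}(t_S(x_p)).$$
Let $\mathcal D_0$ be $\mathcal U$ conditioned on $\mathcal E$. Let $\mathcal D_S$ have density $\mathbf 1_{\mathcal E}\Lambda_S/Z_S$ with respect to $\mathcal U$. Conditioning on the $a_p$ and using property 3 shows that the normalizer satisfies $Z_S\ge(1-\xi)^N\mathcal U(\mathcal E)\ge1/2$.

Put $J=\{t\in I:(t\bmod M)\ge b\}$, and define $R=\{p:t_S(x_p)\notin J\}$.

Before conditioning on $\mathcal E$, the $a_p$ are independent given $q$, with probabilities proportional to $F_a(t_S(x_p))$. If $t_S(x_p)\in I$, property 1 shows that $p$ is annotated exactly when it is relevant. Otherwise $p$ is relevant, and by property 2 it is annotated with probability at least $\beta'(1-\delta)/(1+\delta)\ge\beta$. So the noise has the claimed form.

A false negative requires $t_S(x_p)\notin I$ for some $p$. A union bound and Hoeffding's inequality give, for large $m$,
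$$\mathcal D_S(A\ne R)\le Z_S^{-1}\,N\,(1+\delta)\,2e^{-2\sigma^2}(1+\xi)^{N-1}\le\varepsilon/10. \tag{9}$$

**Dual-encoder realization.** Let
$$P(t)=\prod_{r\in J}(2t-2r-1)(2t-2r+1),$$
which has degree $D=O(\sqrt m)$. At an integer $t$, the factor $4(t-r)^2-1$ equals $-1$ if $t=r$ and is at least $3$ otherwise. Thus $P\le-1$ on $J$, and $P\ge1$ at all other integers.

Let $\tilde x=(1,x)/\sqrt{4m+1}$. Since $2t_S(x)=m+\sum_{i\in S}x_i$, each linear factor of $P(t_S(x))$ is the inner product of $\tilde x$ with a vector of norm $O(m^{3/2})$. Hence
$$P(t_S(x))=\langle v_S,\tilde x^{\otimes D}\rangle,\qquad \|v_S\|\le e^{O(\sqrt m\log m)}.$$
Take the unit embeddings
$$E_{qry}(q)=N^{-1/2}(\tilde x_1^{\otimes D},\dots,\tilde x_N^{\otimes D}),\qquad E_{psg}(p)=e_p,$$
which do not depend on $S$. Let $W$ be block diagonal, with $N$ copies of the column $v_S/(\sqrt N\|v_S\|)$. It has unit Frobenius norm, and it gives passage $p$ the score $P(t_S(x_p))/(N\|v_S\|)$. The instance is therefore calibrated. Its dimension $N^2(4m+1)^D$ and its inverse margin are both at most $e^{O(\sqrt m\log m)}$.

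**Near orthogonality.** Inner products below are taken in $L^2(\mathcal U)$. Property 3 gives $\mathbb E_{\mathcal U}\Lambda_S\in[(1-\xi)^N,(1+\xi)^N]$.

For distinct $S,S'\in\mathcal S$, condition on all $a_p$ and on the coordinates in $S\cap S'$ of every $x_p$. The $2N$ counts $t_S(x_p)$ and $t_{S'}(x_p)$ become independent shifted binomials, each with at least $m/2$ trials. Hence $\mathbb E_{\mathcal U}[\Lambda_S\Lambda_{S'}]\in[(1-\xi)^{2N},(1+\xi)^{2N}]$. Also $\Lambda_S\le(M+1)^N$. So there is a constant $K$ with
$$\|\Lambda_S-1\|^2\le K,\qquad|\langle\Lambda_S-1,\Lambda_{S'}-1\rangle|\le K\xi .$$

**One query distinguishes few instances.** We use the standard correlation argument (Feldman et al. 2017). Put $\tau=e^{-\omega_0^2m/64}$, so that $K\xi\le\tau^2/32$ for large $m$. For a statistical query $\psi$, let $\bar\psi=(\psi-\mathbb E_{\mathcal D_0}\psi)\mathbf 1_{\mathcal E}$. Then $|\bar\psi|\le2$ and $\mathbb E_{\mathcal U}\bar\psi=0$, so
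$$\mathbb E_{\mathcal D_S}\psi-\mathbb E_{\mathcal D_0}\psi=\langle\bar\psi,\Lambda_S-1\rangle/Z_S .$$
Suppose this exceeds $\tau$ in absolute value for $n$ sets $S$. Summing over these sets with the appropriate signs and applying Cauchy–Schwarz gives
$$n\tau/2\le2\sqrt{Kn+K\xi n^2}.$$
It follows that $n\le32K/\tau^2$.

**The learner's risk.** Let the oracle return $\mathbb E_{\mathcal D_0}\psi$ whenever that is within $\tau$ of the true mean, and the true mean otherwise. Consider a learner with at most $1/\tau$ queries, and fix its random seed. Run it with the answers $\mathbb E_{\mathcal D_0}\psi$. For the rule that it outputs, append the query
$$\psi_*=f(y)\,\mathbf 1\{A\not\subseteq L_k\},$$
averaged over the rule's own randomness if it has any.

The fraction of $S\in\mathcal S$ on which one of these queries deviates by more than $\tau$ is at most
$$(\tau^{-1}+1)\cdot32K\tau^{-2}e^{-m/8}=o(1),$$
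because $\omega_0<1/4$. For every other $S$, the learner outputs the same rule, and $\mathbb E_{\mathcal D_S}\psi_*\ge\mathbb E_{\mathcal D_0}\psi_*-\tau$.

Under $\mathcal U$, the annotations are independent Bernoulli$(\beta')$ variables that are also independent of $q$. By coupling, the mean of $f$ on $k$ such variables is at least $\mu_f-k(\beta'-\beta)$. Some passage outside $L_k$ is annotated, except with probability $(1-\beta')^{N-k}$. Since $\psi_*$ is nonnegative and vanishes off $\mathcal E$,
$$\mathbb E_{\mathcal D_0}\psi_*\ge\mathbb E_{\mathcal U}\psi_*\ge\mu_f-\varepsilon/5 .$$
When $A=R$, the function $\psi_*$ equals the integrand of $\mathrm{Risk}_f$. By (9),
$$\mathrm{Risk}_f\ge\mu_f-3\varepsilon/10-\tau\ge\mu_f-\varepsilon .$$
Averaging over seeds gives one $S$ for which this holds with probability $1-o(1)$.

Finally, take $m=\lfloor c_1(\ln d/\ln\ln d)^2\rfloor$ with $c_1$ small. The dimension and the inverse margin are then at most $d$, and $1/\tau\ge Q$ for a suitable $c>0$. ∎
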